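# Approximation Schemes for Clustering by Areas and Volumes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix integers $k,h\ge1$ and an exponent $p>0$. We give randomized polynomial time approximation schemes (PTASs) for dividing $n$ points into $k$ clusters so as to minimize the sum of the $p$-th powers of the volumes of all $h$-dimensional simplices inside the clusters. The points may lie in $\mathbb R^d$, with $d$ part of the input, or in an arbitrary metric space with Feige's notion of volume. The case $h=1$ is min-sum clustering.

Both results come from one scheme, which handles every cost on tuples of fixed length that obeys the basis exchange axiom up to a fixed factor. If the nonzero costs lie in a known range of polynomial ratio, and one tuple of nonzero cost is given, it needs only $n(\log n)^{O(1)}$ operations and cost evaluations.

We also prove two limitations. The tetrahedron inequality, the usual analogue of the triangle inequality, does not suffice for a PTAS unless P = NP. For tetrahedra in $\mathbb R^3$ with coordinates of exponential magnitude, even a $2^n$-approximation is W[1]-hard with parameter $k$.

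## 1 Introduction

**Problem statement and motivation.** Fernandez de la Vega, Karpinski, Kenyon and Rabani [12] gave two PTASs for minimizing the sum of intra-cluster distances with a fixed number of clusters. One treats metrics and represents a cluster by a single point. The other treats squared Euclidean distances and represents a cluster by a center of mass. A distance is the volume of a one-dimensional simplex. Do such schemes exist for simplices of higher dimension? If so, what takes the place of the triangle inequality?

Let $V$ be a set of $n$ points and let $r\ge2$. Let $\delta:V^r\to[0,\infty)$ be symmetric, and zero on tuples with a repeated entry. In the $k$-Clustering problem for $\delta$, we seek a partition $C_1,\dots,C_k$ of $V$, empty parts allowed, that minimizes
$$\sum_{j=1}^k\ \sum_{S\in C_j^r}\delta(S).$$
The main example is $r=h+1$, with $\delta$ a power of the $h$-dimensional volume. A Euclidean cluster then costs nothing exactly when it lies in a flat of dimension $h-1$. Thus areas look for clusters near lines, and volumes of tetrahedra look for clusters near planes.

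**Our results.** We call $\delta$ an *exchange instance* with constant $K\ge1$ if, for all $U\in V^{r-1}$, $x\in V$ and $B\in V^r$,
$$\delta(U,x)\,\delta(B)\le K\sum_{b\in B}\delta(U,b)\,\delta(B-b+x).\tag{1}$$
The sum is over the $r$ positions of $B$, and $B-b+x$ has $x$ in place of $b$. For fixed $k,r,K$ we give a randomized PTAS for all exchange instances (Theorem 10). The degree of the polynomial does not depend on $\epsilon$.

Fixed powers of Euclidean volume satisfy (1), with $K$ independent of the ambient dimension. So do fixed powers of Feige's volume in any metric space. This extends both min-sum theorems of [12] to every fixed $h$ (Theorem 17). Matroids satisfy (1) as well, so the scheme also approximates the minimum number of independent $r$-sets inside the clusters.

Suppose that the nonzero values of $\delta$ lie in $[1,\Delta]$, and that $\Delta$ and a tuple of nonzero cost are given. Then the running time improves to $n(\log n\Delta)^{O(1)}$, with exponent depending only on $k$ and $r$ (Theorem 20). For polynomial $\Delta$ this is near-linear in $n$, although the objective involves up to $n^r$ terms.

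The first candidate for a hypothesis on triples would be the tetrahedron inequality, which defines 2-metrics [13]. We show that, unless P = NP, it permits no PTAS for $k=2$ and no finite ratio for $k\ge3$ (Theorem 22). Finally, for tetrahedra in $\mathbb R^3$ with unrestricted $\Delta$, the degree of the polynomial must grow with $k$, unless Clique has a (randomized) fixed-parameter algorithm (Theorem 24).

**Related work.** For pairs in a metric space, Guttmann-Beck and Hassin [15] gave a 2-approximation for fixed $k$, and Indyk [17] gave a PTAS for $k=2$. Karthik C. S., Lee, Rabani, Schwiegelshohn and Zhou improved the schemes of [12] to fixed-parameter schemes, both for $\ell_2^2$ [18] and for metrics [19]. We do not improve their running times. For $h\ge2$ we know of no earlier approximation scheme, even for two clusters.

Costs on tuples are widely used to cluster points near flats [1, 5]. The guarantees we know for these methods assume a model that generates the data. Fernandez de la Vega, Kannan, Karpinski and Vempala [11] treat maximization problems on weighted hypergraphs that generalize metrics. Their error is proportional to the total weight, which can be arbitrarily larger than our optimum.

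Projective clustering has a different objective, based on the distances from points to $k$ flats. Deshpande, Rademacher, Vempala and Wang [7] gave a PTAS for it. Edwards and Varadarajan [9] and Varadarajan and Xiao [21] gave near-linear algorithms for bounded integer coordinates.

The exact exchange axiom defines valuated matroids [8]. Anari, Liu, Oveis Gharan, Vinzant and Vuong [2] used its approximate form to analyze random walks, and proved it for the coefficients of homogeneous multiaffine log-concave polynomials. Up to a factor $r$ in the constant, their condition is (1).

**Notations.** A *basis* is a tuple $B$ with $\delta(B)>0$. The *coordinates* of $x$ in a basis $B$ are
$$[x:b]_B=\delta(B-b+x)/\delta(B),\qquad b\in B.$$
For a function $f$ on $V$ and $X\subseteq V$, put $f(X)=\sum_{x\in X}f(x)$. A *weighted set* is a function $C:V\to[0,\infty)$, and a set is identified with its indicator. For a tuple $U$ of length at most $r$, put
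$$\delta(U;C)=\sum_{T\in V^{r-|U|}}\delta(U,T)\prod_{y\in T}C(y).$$
When $U$ is empty we write $\delta(C)$. The objective is then $\sum_j\delta(C_j)$, and OPT is its minimum.

We assume that the nonzero values of $\delta$ lie in $[1,\Delta]$, and that the *spread* $\Delta$ and a basis $B_0$ are known. Unless $\delta=0$, this can be arranged with $n^r$ evaluations and a rescaling. Let $L=\log_2(2n\Delta)$ and $0<\epsilon\le1$. An arithmetic operation or an evaluation of $\delta$ takes unit time. The notation $O(\cdot)$ hides factors depending on $k,r,K,\epsilon$.

**Comments.** The main observation is that (1) implies a form of Hadamard's determinant inequality (Proposition 3). Together with local optimality, it makes the problem dense on the expensive clusters. It also allows us to replace the cost of a cheap cluster by a linear penalty.

Several tools are borrowed. Representatives are chosen as in Auerbach's lemma and in barycentric spanners [3]. The dense problem is solved by the hybrid argument of Goldreich, Goldwasser and Ron [14]. Section 4 adapts the bucketing of [9, 21] and uses the sampling lemma of Clarkson [6]. The reduction from Clique follows Marx's grid tiling method [20]. We do not know whether areas ($h=2$) have a fixed-parameter scheme when the spread is unrestricted.

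## 2 A PTAS for Exchange Instances

We begin with the consequences of (1) on which the algorithm depends. Put $H=(Kr)^r$ and $\kappa=2Kr$.

**Definition 1.** A *gauge* is a nonnegative linear combination of functions $x\mapsto\delta(U,x)$, with $U\in V^{r-1}$. The *leverage* of a weighted set $C$ with $\delta(C)>0$ is the gauge $\ell_C(x)=\delta(x;C)/\delta(C)$.

Note that $\sum_xC(x)\ell_C(x)=1$. Dividing (1) by $\delta(B)$ gives the following.

**Fact 2.** Every gauge $N$ and basis $B$ satisfy $N(x)\le K\sum_{b\in B}[x:b]_B\,N(b)$ for all $x\in V$.

**Proposition 3.** If $\delta(C)>0$, then every $S\in V^r$ satisfies
$$\delta(S)\le H\,\delta(C)\prod_{x\in S}\ell_C(x).$$

*Proof:* Let $U$ have length less than $r$. Apply (1) to the $(r-1)$-tuple $(U,T)$, the point $x$ and the tuple $B$. Multiply by the weights of the entries of $T$ and $B$, and sum over $T$ and $B$. Each of the $r$ positions on the right contributes $\delta(U;C)\delta(x;C)$. Hence
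$$\delta(U,x;C)\le Kr\,\ell_C(x)\,\delta(U;C).$$
Now add the entries of $S$ one at a time. □

In particular, every entry of a basis has positive leverage.

**Definition 4.** A *frame* is a basis $B$ with a weight $\lambda_b>0$ on each entry. Its gauge $g$ and its size $v$ are
$$g(x)=K\sum_{b\in B}\lambda_b\,[x:b]_B,\qquad v=r!\,\delta(B)\Big/\prod_{b\in B}\lambda_b.$$

**Corollary 5.** For every frame and every $S\in V^r$, we have $\delta(S)\le v\prod_{x\in S}g(x)$.

*Proof:* The weighted set that gives weight $1/\lambda_b$ to each $b\in B$ has cost $v$ and leverage $g/(Kr)$. Apply Proposition 3. □

**Definition 6.** Let $\delta(C)>0$, and let $Q\subseteq V$ contain $B_0$. Among the bases with entries in $Q$, let $B$ maximize $\delta(B)/\prod_{b\in B}\ell_C(b)$, with ties broken by a fixed order on $V^r$. Let $\lambda_b$ be the power of two in $[\ell_C(b),2\ell_C(b))$. This frame is the *representative* of $C$ in $Q$.

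The next lemma plays the part of Lemma 10 of [12].

**Lemma 7.** The representative of $C$ in $Q$ satisfies $g\ge\ell_C$ and $v\le r!H\delta(C)$. If it is also the representative in $Q\cup\{x\}$, then $g(x)\le\kappa\ell_C(x)$. In particular, this holds for all $x\in Q$.

*Proof:* The first two claims follow from Fact 2 and Proposition 3, because $\lambda_b\ge\ell_C(b)$. For the last, compare $B$ with $B-b+x$. Maximality gives $[x:b]_B\,\ell_C(b)\le\ell_C(x)$, and this is trivial when $B-b+x$ is not a basis. Sum over $b$. □

We also need an additive approximation for dense problems. We prove the version we use, since it allows unbounded linear terms.

**Lemma 8.** Let $\mu$ be a probability distribution on $V$, and put $\mu^\otimes(S)=\prod_{x\in S}\mu(x)$. For $1\le j\le k$, let $\varphi_j:V^r\to[0,\infty)$ be symmetric and zero on tuples with a repeated entry. Let $\pi_j:V\to[0,\infty]$, with $\min_j\pi_j(x)<\infty$ for every $x$. For a partition $D$, put
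$$\Psi(D)=\sum_j\Big(\pi_j(D_j)+\sum_{S\in D_j^r}\varphi_j(S)\Big).$$
For fixed $k,r$ and $0<\gamma<1$, a randomized algorithm lists a constant number of partitions in linear time. If $\varphi_j\le A\mu^\otimes$ for all $j$, then with probability at least $9/10$ one of them has $\Psi\le\min\Psi+\gamma A$.

*Proof:* Let $t=\lceil20r^2/\gamma\rceil$ and $q=\lceil(20kr/\gamma)^2\rceil$. Greedily divide $V$ into at most $2t+1$ blocks $V_1,V_2,\dots$, each a singleton or of measure at most $1/t$. For each block, draw $q$ independent $(r-1)$-tuples from $\mu^\otimes$.

Every labeling of the sampled entries by $1,\dots,k$ yields one partition. A point $x\in V_s$ goes to the cluster $j$ that minimizes $\pi_j(x)+\hat f_j(x)$, where
$$\hat f_j(x)=\frac rq\sum_T\frac{\varphi_j(x,T)}{\mu^\otimes(T)}.$$
The sum is over those samples of block $s$ whose entries all lie outside $V_s$ and have label $j$.

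Let $D^0$ minimize $\Psi$. Inductively, label the samples of block $s$ according to $D^{s-1}$, and obtain $D^s$ by reassigning $V_s$ with the rule above. The last partition in this sequence is on the list.

The partition $D^{s-1}$ is independent of the samples of block $s$. Conditionally on it, $\hat f_j(x)$ is an average of $q$ independent variables in $[0,rA\mu(x)]$, with mean
$$f_j(x)=r\sum_{T\in(D^{s-1}_j\setminus V_s)^{r-1}}\varphi_j(x,T).$$
So $E|\hat f_j(x)-f_j(x)|\le rA\mu(x)/\sqrt q$.

The numbers $f_j(x)$ account for the tuples with exactly one entry in $V_s$. Tuples with two or more entries in $V_s$ cost nothing if $V_s$ is a singleton. Otherwise they cost at most $r^2A\mu(V_s)/t$. By the assignment rule,
$$\Psi(D^s)-\Psi(D^{s-1})\le\sum_{x\in V_s}\sum_j|\hat f_j(x)-f_j(x)|+r^2A\mu(V_s)/t.$$
The expected total increase is therefore at most $krA/\sqrt q+r^2A/t\le\gamma A/10$. The total increase is nonnegative, so Markov's inequality applies. □

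**Notation 9.** We use the constants
$$\epsilon_0=\frac\epsilon{12},\qquad\zeta=\frac{\epsilon_0}{Hr2^r},\qquad\beta=\frac{\epsilon_0}{2\kappa k},\qquad\theta=\frac{\epsilon_0(\beta/2)^r}{kH},$$
$$G=\frac{\kappa(\kappa k+1)}\theta,\qquad M=HG^r,\qquad\gamma=\frac{\epsilon_0}{k\,r!\,M}.$$
We also put $\eta=\theta/(r^2\Delta(2n)^r)$ and $\Lambda=\Delta(2n/\eta)^r$. Note that $\log\Lambda=O(L)$.

### 2.1 The k-Clustering Algorithm

The algorithm is given a set $Q\subseteq V$ containing $B_0$. For the PTAS we take $Q=V$. Section 4 supplies a smaller set.

1. Enumerate all choices of the following, and run steps 2 to 4 for each:
   - $k$ frames with entries in $Q$, whose weights are powers of two in $[1/\Lambda,2\Lambda]$;
   - a power of two $c\in[1,2\Delta n^r]$;
   - a set $I\subseteq\{1,\dots,k\}$ of *expensive* indices.

2. Let $g_j$ and $v_j$ be the gauges and sizes of the frames. Put
$$w=\min_jg_j,\qquad\mu=w/w(V),\qquad P_j=\{x:g_j(x)\le(\kappa/\theta)w(x)\}.$$
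Here $w(V)>0$, by Corollary 5 applied to $B_0$.

3. For $j\in I$, let $\varphi_j$ equal $\delta$ on $P_j^r$ and zero elsewhere, and let $\pi_j$ be zero on $P_j$ and infinite elsewhere. For $j\notin I$, let $\varphi_j=0$ and $\pi_j=\beta c\,g_j$. List partitions by Lemma 8.

4. For each listed partition $D$, put $R_j=v_j\,g_j(D_j)^r$. Estimate each $\delta(D_j)$ to within $\gamma R_j$ by sampling, as described below. The *score* of $D$ is the sum of these estimates plus $\gamma\sum_jR_j$.

5. Return a partition of least score.

**Theorem 10.** Fix $k,r,K,\epsilon$. On an exchange instance with constant $K$, the algorithm with $Q=V$ returns a partition of cost at most $(1+\epsilon)\mathrm{OPT}$ with probability at least $2/3$. It runs in time $O(n^{kr+1}L^{kr+2})$.

We carry out the analysis for general $Q$. Fix an optimal partition $C_1^*,\dots,C_k^*$. Leverage is undefined for a cluster of cost zero, so we pad such clusters. If $\delta(C_j^*)>0$, let $\hat C_j=C_j^*$. Otherwise, obtain $\hat C_j$ by adding weight $\eta$ to each entry of $B_0$. A padded cluster satisfies
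$$0<\delta(\hat C_j)\le\Delta r^2\eta(2n)^{r-1}<\theta.$$
Let $\ell_j$ be the leverage of $\hat C_j$. Then $\ell_j(C_j^*)\le1$. The positive values of $\delta(x;\hat C_j)$ and $\delta(\hat C_j)$ lie in $[\eta^r,\Delta(2n)^r]$, so those of $\ell_j$ lie in $[1/\Lambda,\Lambda]$.

Step 1 therefore includes the following *correct* choice:

- Frame $j$ is the representative of $\hat C_j$ in $Q$.
- $\mathrm{OPT}\le c<2\,\mathrm{OPT}$, or $c=1$ if $\mathrm{OPT}=0$.
- $I=\{j:\delta(\hat C_j)\ge\theta c\}$.

With this choice, $\delta(\hat C_j)\le c$ for all $j$, and no expensive cluster is padded.

**Definition 11.** For the correct choice, let $F$ be the set of points $x$ such that $g_j(x)>\kappa\ell_j(x)$, where $C_j^*$ is the cluster containing $x$. We call $Q$ *adequate* if $w(F)\le\zeta$.

By Lemma 7, the set $Q=V$ is adequate, since then $F=\emptyset$.

**Lemma 12.** If $Q$ is adequate, then for the correct choice, the function $\Psi$ of step 3 has minimum at most $\mathrm{OPT}+2\epsilon_0c$.

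*Proof:* Obtain $C'$ from $C^*$ by moving each $x\in F$ to a cluster $j$ with $g_j(x)=w(x)$. Such a point lies in $P_j$.

Now let $j\in I$ and $x\in C_j^*\setminus F$. Moving $x$ to $C_i^*$ changes the optimal cost by $r(\delta(x;C_i^*)-\delta(x;C_j^*))$, which cannot be negative. So, for every $i$,
$$\theta c\,\ell_j(x)\le\delta(x;C_j^*)\le\delta(x;C_i^*)\le\delta(x;\hat C_i)\le c\,\ell_i(x)\le c\,g_i(x).$$
Thus $g_j(x)\le\kappa\ell_j(x)\le(\kappa/\theta)w(x)$. This proves that $C'_j\subseteq P_j$ for $j\in I$.

For every $j$ we have $\ell_j(C'_j\cap F)\le g_j(C'_j\cap F)\le\zeta$, and hence $\ell_j(C'_j)\le2$. Let $j\in I$. The tuples of $C'_j$ that avoid $F$ lie in $C_j^*$. By Proposition 3, the others cost at most
$$H\delta(C_j^*)\,r\zeta\,2^{r-1}\le\epsilon_0\,\delta(C_j^*).$$
For $j\notin I$, the penalty is $\beta c\,g_j(C'_j)\le\beta c(\kappa+1)\le\epsilon_0c/k$. Add these bounds. □

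**Lemma 13.** Suppose that $Q$ is adequate. With probability at least $9/10$, the correct choice lists a partition $D$ of cost at most $\mathrm{OPT}+4\epsilon_0c$ with $R_j\le r!Mc$ for all $j$.

*Proof:* We have $w(V)\le\kappa\sum_j\ell_j(C_j^*)+w(F)\le\kappa k+1$. So $\ell_j\le g_j\le G\mu$ on $P_j$, and Proposition 3 gives $\varphi_j\le Mc\,\mu^\otimes$. By Lemmas 8 and 12, with probability at least $9/10$ some listed $D$ has
$$\Psi(D)\le\mathrm{OPT}+3\epsilon_0c\le2c.$$

For $j\in I$, finiteness of $\Psi(D)$ forces $D_j\subseteq P_j$. Thus $\Psi$ counts the true cost of $D_j$, and $g_j(D_j)\le G$.

For $j\notin I$, the penalty forces $\ell_j(D_j)\le g_j(D_j)\le2/\beta\le G$. By Proposition 3,
$$\delta(D_j)\le H\theta c\,(2/\beta)^r=\epsilon_0c/k.$$
This proves the cost bound. Finally, $v_j\le r!Hc$ by Lemma 7, so $R_j\le r!Mc$. □

*Proof of Theorem 10:* We first specify the sampling in step 4. If $g_j(D_j)=0$, then $\delta(D_j)=0$ by Corollary 5. Otherwise, draw the entries of $S$ independently from $D_j$, with probabilities proportional to $g_j$. By Corollary 5, the variable
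$$\delta(S)\,g_j(D_j)^r\Big/\prod_{x\in S}g_j(x)$$
has mean $\delta(D_j)$ and lies in $[0,R_j]$. This holds for incorrect choices too.

There are $O(|Q|^{kr}L^{kr+1})$ listed partitions in all. By Hoeffding's inequality, $O(L)$ samples per estimate make all the estimates accurate with probability at least $9/10$. Each partition is produced and scored in time $O(nL)$, so the total time is
$$O\big(n\,|Q|^{kr}L^{kr+2}\big).\tag{2}$$

When the estimates are accurate, every score is at least the true cost. The partition of Lemma 13 has score at most
$$\mathrm{OPT}+4\epsilon_0c+2\gamma k\,r!Mc=\mathrm{OPT}+\epsilon c/2.$$
If $\mathrm{OPT}>0$, this is at most $(1+\epsilon)\mathrm{OPT}$. If $\mathrm{OPT}=0$, it is less than 1, so the output has cost zero. Thus the algorithm succeeds with probability at least $8/10$ for every adequate $Q$, and in particular for $Q=V$. □

## 3 Properties of Volumes

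In this section $r=h+1$. We write $\mathrm{vol}(S)$ for the $h$-dimensional volume of the simplex with vertices $S$.

**Proposition 14.** Let $\delta$ satisfy (1). For $p>0$, the function $\delta^p$ satisfies (1) with constant $(Kr)^p$. If $\delta/a\le\delta'\le a\delta$, then $\delta'$ satisfies (1) with constant $a^4K$.

*Proof:* For the first claim, bound the sum in (1) by $r$ times its largest term, and take $p$-th powers. The second is immediate. □

**Proposition 15.** Volume in $\mathbb R^d$ satisfies (1) with a constant $K_h$ that depends only on $h$.

*Proof:* First let $d=h$, and identify $x$ with $(1,x)\in\mathbb R^r$. Then $\mathrm{vol}(S)=|\det S|/h!$. For a basis $B$, Cramer's rule gives
$$\det(B)\,x=\sum_{b\in B}\det(B-b+x)\,b.$$
Apply the linear form $\det(U,\cdot)$ and take absolute values. This gives (1) with $K=1$.

For general $d$, let $\Gamma$ be an $h\times d$ standard Gaussian matrix. If $\mathrm{vol}(S)=0$, then $\mathrm{vol}(\Gamma S)=0$. Otherwise $\mathrm{vol}(\Gamma S)/\mathrm{vol}(S)$ is distributed as the absolute determinant of an $h\times h$ Gaussian matrix. Choose $a=a(h)$ so that this variable lies outside $[1/a,a]$ with probability less than $1/(2r+2)$.

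An inequality of the form (1) involves $2r+2$ tuples. Some $\Gamma$ therefore preserves all their volumes to within a factor $a$, and we may take $K_h=a^4$. □

Feige [10] defines the volume $\mathrm{Vol}(S)$ of $h+1$ points of a metric space as the maximum of $\mathrm{vol}(\phi(S))$ over all 1-Lipschitz maps $\phi:S\to\mathbb R^h$. For $h=1$ it is the distance.

**Proposition 16.** In every metric space, Vol satisfies (1) with constant $(2h)^hK_h$.

*Proof:* Take optimal maps for the tuples $(U,x)$ and $B$. Each of their $2h$ coordinates is a real 1-Lipschitz function, and so extends to a 1-Lipschitz function on $V$. Together, after division by $\sqrt{2h}$, these functions form a 1-Lipschitz map $\phi:V\to\mathbb R^{2h}$.

Every tuple satisfies $\mathrm{vol}(\phi(S))\le\mathrm{Vol}(S)$. Orthogonal projection does not increase volume, so the two chosen tuples also satisfy $\mathrm{vol}(\phi(S))\ge(2h)^{-h/2}\mathrm{Vol}(S)$. Apply Proposition 15 to the images. □

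**Theorem 17.** Fix $k,h\ge1$ and a rational $p>0$. There is a randomized PTAS for $k$-Clustering with cost $\mathrm{vol}^p$ on rational points of $\mathbb R^d$, where $d$ is part of the input. There is also one with cost $\mathrm{Vol}^p$ on any finite metric space with rational distances.

*Proof:* In both cases the logarithm of the spread is polynomial in the input length. Each value can be computed to within a factor $1+\epsilon$ in polynomial time. For Vol, this means maximizing the determinant of a positive semidefinite matrix of fixed size under a fixed number of linear constraints. By Propositions 14 to 16, the rounded values form an exchange instance whose constant depends only on $h$ and $p$. Apply Theorem 10 and rescale $\epsilon$. □

With unit-cost evaluation of $\delta$, the same conclusion holds for every real $p>0$.

## 4 A Faster PTAS for Instances of Bounded Spread

By (2), a near-linear algorithm needs only an adequate set of polylogarithmic size. Put
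$$m=k(r-1)+1,\qquad J=\binom{m+r-1}{r-1},\qquad q=\big\lceil10(3K)^r\kappa k^2rm/\zeta\big\rceil.$$
We build a tree of *cells*. Its root, at depth 0, is $V$.

1. For $s=1,\dots,m$, process each cell of depth $s-1$ as follows.

   (a) Let $y_1,\dots,y_{s-1}$ be the pivots on the path to this cell, including its own.

   (b) Split the cell by the values $\lfloor\log_2\delta(U,x)\rfloor$, where $U$ ranges over the subsequences of length $r-1$ of $(B_0,y_1,\dots,y_{s-1})$. Here $\log_20=-\infty$.

   (c) In each resulting nonempty cell, choose a uniformly random point as its *pivot*.

2. From each leaf, draw $q$ independent uniform points.

3. Let $Q$ consist of $B_0$, the pivots and the points drawn in step 2.

A cell is determined by its list of at most $J$ values, because this list contains the lists of its ancestors. So there are at most $L^J$ cells at each depth, and $|Q|=O(L^J)$. The construction takes time $O(nL)$.

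The purpose of the tree is that any $r$ pivots above a point control every gauge at that point.

**Lemma 18.** Let $x$ lie in a leaf, and let $z_1,\dots,z_r$ be pivots at increasing depths on the path to that leaf. Then every gauge $N$ satisfies
$$N(x)\le(3K)^r\sum_{i=1}^rN(z_i).$$

*Proof:* We define bases $B_1,B_2,\dots$, starting from $B_0$. At step $s$, look for an entry $b_s$ of $B_{s-1}$, in a position not yet replaced, with $[x:b_s]_{B_{s-1}}>0$. If there is none, stop. Otherwise put $B_s=B_{s-1}-b_s+z_s$.

The points $x,z_s,\dots,z_r$ all lie in the cell of $z_s$. On that cell, the values of $\delta(B_{s-1}-b_s+\cdot\,)$ agree to within a factor 2. Hence $B_s$ is a basis, and
$$[u:z_s]_{B_s}\le2\qquad\text{for }u\in\{x,z_{s+1},\dots,z_r\}.\tag{3}$$

We claim that $[u:z_i]_{B_s}\le2(3K)^{s-1}$ for these $u$ and all $i\le s$. The case $i=s$ follows from (3). For $i<s$, apply Fact 2 to the gauge $[\,\cdot:z_i]_{B_s}$ and the basis $B_{s-1}$. This gauge vanishes at every entry of $B_{s-1}$ other than $z_i$ and $b_s$. The two remaining terms give
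$$[u:z_i]_{B_s}\le K\Big([u:z_i]_{B_{s-1}}+[u:z_s]_{B_s}\,[z_s:z_i]_{B_{s-1}}\Big).$$
The claim follows from (3) and induction on $s$.

The process stops after at most $r$ steps. In the final basis, $x$ has coordinate zero at each unreplaced position, and at most $2(3K)^{r-1}$ at each other position. Apply Fact 2 to $N$ and this basis. □

**Lemma 19.** The set $Q$ is adequate with probability at least $9/10$.

*Proof:* For $y\in C_j^*$ put $f(y)=\ell_j(y)$, so that $f(V)\le k$. For a leaf $X$, let $\sigma_X$ be the sum of $f$ over the $m$ pivots on its path. Each pivot is uniform in its cell, and the cells of each depth partition $V$. Therefore
$$E\Big[\sum_X|X|\,\sigma_X\Big]=m\,f(V)\le mk.\tag{4}$$

By the choice of $m$, some $r$ of the pivots above $X$ lie in a single cluster $C_j^*$. They belong to $Q$, so Lemma 7 gives $g_j\le\kappa f$ at each of them. By Lemma 18, whatever the outcome of step 2,
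$$w(x)\le g_j(x)\le(3K)^r\kappa\,\sigma_X\qquad\text{for all }x\in X.\tag{5}$$

Now condition on the tree and on the samples from the leaves other than $X$. Draw one more uniform point $x\in X$, and consider the representative of $\hat C_j$ in $Q\cup\{x\}$. It has $r$ entries. So at most $r$ of the $q+1$ draws from $X$ have the property that deleting them changes the representative. By symmetry, the last draw has this property with probability at most $r/(q+1)$.

Lemma 7 and a union bound over $j$ now show that, given the tree, $E|F\cap X|\le kr|X|/q$. With (4) and (5), this gives
$$E[w(F)]\le(3K)^r\kappa\cdot\frac{kr}q\cdot mk\le\frac\zeta{10}.$$
Apply Markov's inequality. □

**Theorem 20.** Fix $k,r,K,\epsilon$. Consider an exchange instance with constant $K$ and nonzero values in $[1,\Delta]$, given together with $\Delta$ and one basis. A partition of cost at most $(1+\epsilon)\mathrm{OPT}$ can be found, with probability at least $2/3$, in time
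$$O\big(n\,L^{kr(J+1)+2}\big).$$

*Proof:* Run the algorithm of Section 2.1 with the set $Q$ above. By Lemma 19 and the proof of Theorem 10, it fails with probability at most $3/10$. The time bound is (2). □

**Corollary 21.** Fix $k,h,p,\epsilon$. For $n$ points in $\{-W,\dots,W\}^d$ with cost $\mathrm{vol}^p$, a $(1+\epsilon)$-approximation can be found with probability at least $2/3$ in time $nd\,(\log ndW)^{O(1)}$.

*Proof:* The number $(h!\,\mathrm{vol}(S))^2$ is an integer Gram determinant. It is at most $(4dW^2)^h$ and is computable in time $O(d)$. Gaussian elimination finds a basis, or shows that there is none, in time $O(nd)$. Apply Theorem 20. □

Similarly, the indicator of the independent $r$-sets of a matroid satisfies (1) with $K=1$, by symmetric basis exchange [4] in the truncation to rank $r$. Here $\Delta=1$ and a basis is found greedily. So the scheme uses $n(\log n)^{O(1)}$ operations and independence queries.

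## 5 Hardness of 2-Metric Instances and of Large Spread

A *2-metric* [13] is a cost on triples such that any two distinct points lie in a triple of positive cost, and
$$\delta(x,y,z)\le\delta(u,y,z)+\delta(x,u,z)+\delta(x,y,u)\qquad\text{for all }x,y,z,u.$$

**Theorem 22.** Unless P = NP, $k$-Clustering for 2-metrics has no PTAS for $k=2$, and no polynomial time algorithm of any finite ratio for fixed $k\ge3$.

*Proof:* Take a large graph with $n_0$ vertices, $e_0$ edges and no isolated vertex. Add $N=(n_0+e_0)^3$ disjoint $k$-cliques. For distinct $x,y,z$, let $\delta(x,y,z)$ be the number of edges among them. This is a 2-metric: if $u\notin\{x,y,z\}$, each edge counted on the left is counted on the right, and otherwise the inequality is trivial. Counting unordered triples, a cluster $C$ containing $e(C)$ edges costs $(|C|-2)e(C)$.

A $k$-coloring of the original graph with $e'$ monochromatic edges extends to a clustering of cost at most $(N+n_0)e'$.

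Conversely, suppose that a clustering has $e$ edges inside clusters, of which $e'$ are original. If $e\le N/3$, then at least $N-e$ added cliques meet every cluster. The cost is then at least
$$(N-e-2)e\ge(N-e_0-2)e'.$$
If $e>N/3$, some cluster has at least $N/3k$ edges and at least $\sqrt{N/3k}$ points. Its cost is $\Omega(N^{3/2})$, so the same lower bound holds.

The reduction thus preserves approximation ratios for the minimum number of monochromatic edges, up to a factor $1+o(1)$. For $k\ge3$ it is NP-hard to decide whether this minimum is zero. For $k=2$, a PTAS for it would give a PTAS for Max-Cut, which is impossible unless P = NP [16]. □

For the last result we use an intermediate problem. In *Orthant Cover* we are given an integer $k$ and a set of *demands* in $\mathbb Z^3$, written in unary. We ask for $k$ vectors in $\mathbb Z^3$, each with coordinate sum at most 0, such that every demand is dominated coordinatewise by one of them.

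**Lemma 23.** Orthant Cover is W[1]-hard with parameter $k$.

*Proof:* We reduce from finding a $t$-clique in a graph on $\{1,\dots,N\}$ with at least one edge.

*A labeling problem.* Let $\xi_1=(2,-1,-1)$, $\xi_2=(-1,2,-1)$ and $\xi_3=(-1,-1,2)$. For $0\le i,j\le t+1$ define the *nodes*
$$A_{ij}=i(\xi_3-\xi_1)+j(\xi_3-\xi_2),\qquad B_{ij}=A_{ij}+\xi_3.$$
They are *interior* if $1\le i,j\le t$. An edge of type $\alpha$ joins $A_{ij}$ to $A_{ij}+\xi_\alpha$ whenever the latter is a node. For $\alpha=1,2,3$ this node is $B_{i-1,j}$, $B_{i,j-1}$ and $B_{ij}$ respectively.

Put $N'=N+1$ and $R=4tN'^2$. Each edge $e$ has a list $S_e$ of integers in $[-R,R]$. If $e$ has no interior end, its list contains all these integers. Otherwise the list is:

- $\{1,\dots,N\}$ for type 1;
- $\{N',2N',\dots,NN'\}$ for type 2;
- for the edge $A_{ij}B_{ij}$, the numbers $-a-N'b$, where $a,b$ are adjacent vertices if $i\ne j$, and equal vertices if $i=j$.

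We claim that there is a $t$-clique exactly when we can choose $s_e\in S_e$ with sum zero at every node.

Given such a choice, the two interior nodes with index $(i,j)$ see the same pair $(a,b)$, because $a+N'b$ determines this pair. So $a=a_j$ depends only on $j$, and $b=b_i$ only on $i$. The lists force $a_i=b_i$ and make these vertices a clique.

Conversely, a clique determines the values on all edges with an interior end. The non-interior nodes induce a connected bipartite graph, and the values already chosen contribute the same total to its two sides. They can therefore be canceled along a spanning tree, using integers of absolute value at most $R$.

*The demands.* Let $k=2(t+2)^2$ be the number of nodes, and let $Z=5R$. An edge $AB$ of type $\alpha$ *occupies* coordinate $\alpha$ of $A$ and coordinate $\alpha+1$ of $B$, with indices modulo 3. No coordinate of a node is occupied twice.

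Each node $u$ has an *anchor* demand $Zu+y$. On a coordinate occupied by $e$, the entry of $y$ is $\min S_e$ for an $A$-node and $-\max S_e$ for a $B$-node. On an unoccupied coordinate it is 0.

Each edge $e=AB$ of type $\alpha$ has one demand for each pair of consecutive elements $s<s'$ of $S_e$. Its coordinates $\alpha,\alpha+1,\alpha+2$ are
$$ZA_\alpha+s',\qquad ZB_{\alpha+1}-s,\qquad ZB_{\alpha+2}-R.$$

Given a zero-sum choice, use the vectors $Zu+y^u$. Here $y^u$ has entry $s_e$ (at $A$-nodes) or $-s_e$ (at $B$-nodes) on the coordinate occupied by $e$, and entry 0 on unoccupied coordinates. These vectors have sum zero and dominate the anchors. The demand for $s<s'$ is dominated by the vector of $A$ if $s_e\ge s'$, and by the vector of $B$ if $s_e\le s$.

Conversely, take a cover. A vector of sum at most 0 that dominates the anchor of $u$ is within $2R$ of $Zu$ in each coordinate. So no vector dominates two anchors, and the cover consists of one vector $Zu+y^u$ for each node $u$, with $\|y^u\|_\infty\le2R$.

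Suppose that the vector of $u$ dominates a demand of an edge $AB$, say of type 1. Since $Z>3R$, we have $u-A\ge(0,-1,-1)$. The coordinates of $u-A$ sum to zero and are congruent modulo 3. This leaves only $u=A$ and $u=B$.

For each edge $e=AB$ of type $\alpha$, let $s_e$ be the largest element of $S_e$ that is at most $y^A_\alpha$. It exists because of the anchor of $A$. Then $y^B_{\alpha+1}\ge-s_e$. This follows from the anchor of $B$ if $s_e=\max S_e$, and otherwise from the demand for $s_e$ and its successor.

Hence the values $s_e$ sum to at most 0 at every $A$-node, and to at least 0 at every $B$-node. The totals over the two sides are equal, so all these sums are zero. □

**Theorem 24.** Fix $p>0$. For $n$ rational points in $\mathbb R^3$, written in binary, with cost $\mathrm{vol}^p$ on tetrahedra, approximating $k$-Clustering to within a factor $2^n$ is W[1]-hard with parameter $k$.

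*Proof:* Take an instance of Orthant Cover. Let $\nu=3k+1$, let $n$ be $\nu$ times the number of demands, and let $T=2^{n^2}$. Replace each demand $a$ by the points
$$\big(T^{a_1}\tau,\ T^{a_2}\tau^2,\ T^{a_3}\tau^3\big),\qquad\tau=1,\dots,\nu.$$
These $n$ points are distinct, and their total bit length is polynomial.

If there is a cover, group the demands by a vector that dominates them. Each cluster lies in a box of volume at most $\nu^6$. So $\mathrm{OPT}\le n^4\nu^{6p}$.

Suppose that there is no cover, and take any clustering. Charge each demand to a cluster containing four of its points. For some cluster $C$, the coordinatewise maximum $a^+$ of the demands charged to it has sum at least 1. Fix a point $o\in C$.

Let $a$ be charged to $C$. The three differences from one of its four points to the others are the columns of $\mathrm{diag}(T^{a_1},T^{a_2},T^{a_3})\,Y$. Here $Y$ is an integer matrix with entries of absolute value at most $\nu^3$, and it is nonsingular by Vandermonde's formula. The entries of $Y^{-1}$ have absolute value at most $2\nu^6$.

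Thus, for each unit coordinate vector $\mathbf e_\alpha$, the vector $T^{a_\alpha}\mathbf e_\alpha$ is a linear combination of vectors $x-o$ with $x\in C$. Its coefficients have total absolute value at most $12\nu^6$. Use this for a demand attaining $a^+_\alpha$, for each $\alpha=1,2,3$. Multilinearity of the determinant gives
$$T\le T^{a_1^++a_2^++a_3^+}\le(12\nu^6)^3\cdot6\max_{S\in C^4}\mathrm{vol}(S).$$
So $\mathrm{OPT}\ge2^{pn^2}/n^{O(1)}$. For large $n$, the two cases differ by a factor greater than $2^n$. □
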